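# Hidden attractors in random networks of discrete time spiking neurons

Claude

*Autonomous unpublished manuscript*

**Rigorous results beyond mean-field theory.**

**Abstract.** We study the discrete time leaky integrate and fire network with $N$ neurons, independent centred Gaussian weights of variance $C^2/N$, and a constant current $I$. For every leak rate $\gamma\in(0,1)$ we exhibit an open set of values of $(I,C)$, with $I$ slightly too weak to make an isolated neuron fire, where mean-field theory misses the attractors. There, every solution of the mean-field equation falls silent. So does the network, with high probability, from any initial condition chosen independently of the weights. Yet, with high probability, the same network has exponentially many stable periodic orbits, its $\omega$-limit set comes exponentially close to the firing threshold, and it has periods and transients longer than $\exp(N^{1/27})$. It also simulates any given Boolean network of at most $N^{1/13}$ majority gates, through the choice of its initial condition alone. These existence results hold as well for weakly coupled, periodically firing neurons. The case $I=0$ is not covered.

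&nbsp;

A large random network of spiking neurons can be examined in two ways. One may fix the network, let time go to infinity, and ask for its attractors. One may also fix the time horizon and let the size go to infinity, which leads to a mean-field equation for one neuron. The second description is much easier to handle, and phase diagrams are usually read from it.

For the model of Soula, Beslon and Mazet [15], called the BMS model, the first point of view was developed by Cessac [6]. He showed that the asymptotic dynamics is governed by the distance $d(\Omega,\mathcal S)$ between the $\omega$-limit set and the firing threshold. For Gaussian weights and zero current, his simulations indicate that this distance falls rapidly with $N$ beyond a critical coupling, the "edge of chaos". He associated this regime with many periodic orbits and very long transients, suggested an analogy with spin glasses, and identified its boundary with the mean-field transition of [15]. This leaves several questions.

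- Does a typical random network really have very many attractors, very long periods and a very small distance $d(\Omega,\mathcal S)$?
- Does mean-field theory tell where they appear?
- What can such a network compute?

Later work has confirmed that asymptotic periodicity is typical for piecewise contractions [7], but gives no lower bounds for random networks. Long transients in stable spiking networks have been studied by simulation and by heuristic estimates [9,19]. For asymmetric threshold networks without leak, cycles have been counted by methods of statistical physics [3,8], which predict a number of attractors only linear in $N$ when the weights are independent. The survival of stable fixed points under weak random coupling is studied in [13]. The classical mean-field theorems [4,14] concern a fixed time horizon and initial conditions independent of the weights.

We address the three questions for every leak rate $\gamma\in(0,1)$, in two regimes defined in section 1. Regime (O) consists of weakly coupled oscillators. Regime (E) consists of excitable neurons resting just below the threshold. In both, with high probability, the number of stable periodic orbits is exponentially large and $d(\Omega,\mathcal S)$ is exponentially small (theorem 2). In both, the network simulates Boolean networks of polynomial size, which yields stretched exponential periods and transients (theorem 3). In regime (E) all this happens inside the phase where mean-field theory predicts neural death (theorem 1). Thus the edge of chaos, defined through $\Omega$, is in general not the mean-field line.

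Several tools are borrowed. The second moment over overlap matrices follows the scheme used for graph colouring [1] and for perceptrons [2]. The use of many nearly orthogonal solutions to strengthen concentration is inspired by [16], and the Gaussian conditioning is that of [5]. Computing with frozen random weights, by selecting units or choosing biases, is an idea from [12,18]. Here the biases are not free parameters, and the network has to produce them itself.

## 1 General context.

### 1.1 Model definition.

Fix a threshold $\theta>0$, a leak rate $\gamma\in(0,1)$, a current $I$ and a coupling $C>0$. Let $W_{ij}=CG_{ij}/\sqrt N$, where the $G_{ij}$, $1\le i,j\le N$, are independent standard Gaussian variables. The dynamics is

$$V_i(t+1)=\gamma V_i(t)\,(1-\eta_i(t))+h_i(t)+I,\qquad \eta_i(t)=\mathbf 1\{V_i(t)\ge\theta\},\tag{1}$$

with synaptic input $h_i(t)=\sum_jW_{ij}\eta_j(t)$. The sequence $\eta$ is the *raster*. Let $\Omega$ be the union of the $\omega$-limit sets of all initial conditions, let $\mathcal S=\{V:\exists i,\ V_i=\theta\}$, and put

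$$d(\Omega,\mathcal S)=\inf_{V\in\Omega}\min_i|V_i-\theta|.$$

The *margin* of an orbit is $\inf_{i,t}|V_i(t)-\theta|$. A periodic orbit with positive margin is *stable*: a perturbation smaller than the margin in sup norm leaves the raster unchanged and decays.

"With high probability" (w.h.p.) means with probability tending to $1$ as $N\to\infty$, the other parameters being fixed. We write $\bar\Phi$ for the standard Gaussian tail function.

### 1.2 The mean-field equation.

**Definition 1.** A *mean-field solution* is a scalar random process $(V(t),\eta(t),h(t))_{t\ge0}$ obeying (1), in which $h$ is centred Gaussian with

$$\mathbb E[h(t)h(s)]=C^2\,\mathbb E[\eta(t)\eta(s)].\tag{2}$$

All time correlations are kept, whereas [15] makes further independence assumptions. We even allow $V(0)$ to depend on $h$, which only enlarges the set of solutions.

### 1.3 Two regimes.

Each regime involves an integer $p$, which will be a period.

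**(O) Oscillators.** For some $p\ge2$,

$$I(1-\gamma^{p-1})<(1-\gamma)\theta<I(1-\gamma^p),\qquad 0<C<C_0(\gamma,\theta,I).$$

An isolated neuron then fires with period $p$. This covers all currents in $((1-\gamma)\theta,\theta)$ except countably many.

**(E) Excitable neurons.** Put $V^*=I/(1-\gamma)$, $\varepsilon=\theta-V^*$ and $u=\varepsilon\sqrt{p(1-\gamma^2)}/C$. For some $p\ge p_0(\gamma)$,

$$p\gamma^p\theta<\varepsilon<2p\gamma^p\theta,\qquad 1.05<p\,\bar\Phi(u)<1.1 .$$

An isolated neuron then converges to the rest potential $V^*<\theta$.

The constants $C_0$ and $p_0$ are provided by the proofs. Both regimes are nonempty open sets of $(I,C)$. In regime (E) we put $L=\lfloor\log^2p\rfloor$. For large $p$ we have $u^2\sim2\log p$, $C\le\varepsilon\sqrt p$, $V^*\ge\theta/2$, and

$$V^*\gamma^p\le\varepsilon/p,\qquad V^*\gamma^{p-L}\ge\varepsilon\gamma^{-L}/(4p).\tag{3}$$

Note that $\gamma^{-L}$ grows faster than every power of $p$. The reset therefore acts as a refractory period of length about $p$.

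## 2 Preliminary results.

### 2.1 Gaussian estimates.

We use four classical facts [10,11,17].

- **Concentration.** For a standard Gaussian vector $g$ and a Borel set $\mathcal E$, $\ \mathbb P(g\in\mathcal E)\,\mathbb P(\mathrm{dist}(g,\mathcal E)\ge r)\le e^{-r^2/4}$.
- **Matrix norm.** An $a\times b$ standard Gaussian matrix has norm larger than $\sqrt a+\sqrt b+r$ with probability at most $e^{-r^2/2}$.
- **Slepian's inequality.** If centred jointly Gaussian variables $Y_t$ have nonnegative covariances, then $\mathbb P(\forall t,\ Y_t<a)\ge\prod_t\mathbb P(Y_t<a)$.
- **Hypercontractivity.** If $f=\sum f_n$ is the Hermite decomposition of $f$, then $\sum\rho^n\|f_n\|_2^2\le\|f\|_{1+\rho}^2$ for $0\le\rho\le1$.

**Lemma 1.** *Let $y,y'$ be jointly Gaussian, each standard on a Euclidean space, with cross-covariance $D$ of operator norm at most $b$. Let $A,A'$ have the same Gaussian measure $P>0$, and let $\Lambda\ge1+\log(1/P)$. Put $f=\mathbf 1_A/P$, $f'=\mathbf 1_{A'}/P$ and*

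$$R=\mathbb E[f(y)f'(y')],\qquad \ell=\mathbb E[f(y)y]\cdot D\,\mathbb E[f'(y')y'].$$

*Then $R\le\min(P^{-1},P^{-2b})$ and $|\ell|\le e^2\Lambda b$. If $\Lambda b\le1$, then*

$$|R-1|\le e^2\Lambda b,\qquad |R-1-\ell|\le e^2\Lambda^2b^2 .$$

*Proof.* The bound $R\le P^{-1}$ is clear. We have

$$R=\sum_{n\ge0}\mathbb E[f_n(y)f'_n(y')],\qquad |\mathbb E[f_n(y)f_n'(y')]|\le\min(b,1)^n\|f_n\|_2\|f'_n\|_2,\tag{4}$$

and the first two terms are $1$ and $\ell$. Hypercontractivity and Cauchy–Schwarz give $\sum\rho^n\|f_n\|_2\|f_n'\|_2\le P^{-2\rho}$. Taking $\rho=\min(b,1)$ gives $R\le P^{-2b}$. Taking $\rho=1/\Lambda$ bounds the sum by $e^2$, which gives the remaining estimates. ∎

### 2.2 Phase assignments.

Choose $n\in(N^{2/5}-p,N^{2/5}]$ so that $p$ divides $M=N-n$. The first $M$ neurons form the *reservoir*. The other $n$ are *auxiliary*. W.h.p. all $|G_{ij}|\le\log N$, so that

$$\max_i\sum_{j>M}|W_{ij}|=o(1).\tag{5}$$

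A *phase assignment* is a map $\sigma:\{1,\dots,M\}\to\mathbb Z_p$ taking each value $M/p$ times. We look for orbits on which each reservoir neuron $l$ fires exactly at the times $t\equiv\sigma_l$. The input that the reservoir sends to a neuron $i$ at time $t$ is then

$$\varrho_N\Big(y_{i,t}(\sigma)+\frac{z_i}{\sqrt p}\Big),\qquad \varrho_N=\varrho\sqrt{M/N},\quad\varrho=C/\sqrt p .\tag{6}$$

Here

$$z_i=\frac1{\sqrt M}\sum_{l\le M}G_{il},\qquad y_{i,t}(\sigma)=\sum_{l\le M}G_{il}(U_\sigma)_{lt},\qquad (U_\sigma)_{lt}=\sqrt{\frac pM}\Big(\mathbf 1\{\sigma_l=t\}-\frac1p\Big).$$

The vector $y_i(\sigma)$ has the standard Gaussian law $\nu$ of the hyperplane $H=\{y\in\mathbb R^{\mathbb Z_p}:\sum_t y_t=0\}$. The whole family of the $y_i(\sigma)$ is independent of the $z_i$, and different rows $i$ are independent.

The *overlap* of two assignments is the matrix

$$x_{jk}=\frac{p^2}{M}\,\#\{l:\sigma_l=j,\ \sigma'_l=k\}.$$

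The matrix $r=x/p$ is doubly stochastic. The cross-covariance of $y_i(\sigma)$ and $y_i(\sigma')$ is $D=U_\sigma^TU_{\sigma'}$, with entries $(x_{jk}-1)/p$. Write $\langle\cdot\rangle$ for the average over $(j,k)\in\mathbb Z_p^2$, and set

$$\delta^2=\|D\|_F^2=\langle(x-1)^2\rangle,\qquad\Delta^2=\langle(\sqrt x-1)^2\rangle,\qquad\varphi(x)=x\log x-x+1 .$$

Since $0\le x\le p$ and $\langle x\rangle=1$,

$$\delta^2\le4p\Delta^2,\qquad\langle x\log x\rangle=\langle\varphi(x)\rangle,\qquad\varphi(x)\ge(\sqrt x-1)^2.\tag{7}$$

For $A\subset H$ let $A_j=\{y:(y_{j+t})_t\in A\}$, and define

$$R^A_{jk}=\mathbb P\big(y_i(\sigma)\in A_j,\ y_i(\sigma')\in A_k\big)/\nu(A)^2 .$$

This depends on $(\sigma,\sigma')$ only through $x$. The cyclic shifts of a vector of $H$ add up to zero. Hence the linear terms $\ell_{jk}$ of lemma 1 satisfy

$$\langle\ell\rangle=0.\tag{8}$$

### 2.3 Inputs producing one spike per period.

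Let $\mathcal K_\kappa$ be the set of $(h_0,\dots,h_{p-1})$ for which the potentials $V(t)=\sum_{s=0}^{t-1}\gamma^{t-1-s}(h_s+I)$ satisfy

$$V(t)\le\theta-\kappa\quad(1\le t<p),\qquad V(p)\ge\theta+\kappa .$$

**Remark 1.** Suppose that a $p$-periodic input, read from time $j$, lies in $\mathcal K_{2\kappa}$. The neuron then has a periodic trajectory firing exactly at the times $t\equiv j$. Started on this trajectory, it keeps the same spikes, with margin at least $\kappa$, if the input is changed by at most $(1-\gamma)\kappa$ at each step. Indeed, by induction, the potential changes by at most $\kappa$.

Put $\alpha=1/(800p)$ and $\Lambda(z)=1+2\log(2p)+2pz^2/(1-\gamma)^2$.

**Proposition 1.** *In regimes (O) and (E) there are $\kappa,z_0>0$ and Borel sets $B\subset A\subset H$, with $B$ bounded, $\nu(A)\ge1/p$ and $\tau=1-\nu(B)/\nu(A)\le1/2$, such that:*

1. *$\varrho\,(y_t+z/\sqrt p)_t\in\mathcal K_{3\kappa}$ whenever $y\in B$ and $|z|\le z_0$;*
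2. *for a standard Gaussian $z$, $\ 200p^2\big(\sqrt\tau+\mathbb E[\Lambda(z)^3;|z|>z_0]\big)<\alpha$;*
3. *for every overlap $x$, the matrix $\psi=\max(\log R^A,-2)$ satisfies $\langle x\psi-x\log x\rangle\le-2\alpha\delta^2$.*

*Proof in regime (O).* Take $A=H$. Then $\psi=0$, and item 3 follows from (7). Take $B=\{|y|_\infty\le z_0\}$, with $z_0$ so large that item 2 holds. For some $\kappa>0$ the zero input is interior to $\mathcal K_{3\kappa}$, so item 1 holds for small $C$. ∎

*Proof in regime (E).* Here $o(\cdot)$ and $O(\cdot)$ refer to $p\to\infty$, uniformly in the overlap. Put $s_\gamma=(1-\gamma^2)^{-1/2}$, so that $\varepsilon/\varrho=us_\gamma$. Define

$$X_t(y)=\sum_{m=0}^{L-1}\gamma^my_{t-1-m},$$

$$A=\{X_p\ge us_\gamma+p^{-1/4},\ \ X_t\le us_\gamma-p^{-1/4}\text{ for }p-L\le t<p\}.$$

Take $z_0=\log p$ and $B=A\cap\{|y|_\infty\le\log p\}$.

**Step 1: joint crossings.** The variance of $X_t$ is at most $s_\gamma^2$ and equals $s_\gamma^2(1-O(1/p))$. Let $X=X_j(y_i(\sigma))$ and $X'=X_k(y_i(\sigma'))$. If $\sigma_l=j-1$ and $\sigma'_l\ne k-1$, the coefficient of $G_{il}$ in $X-X'$ is at least $(1-\gamma)\sqrt{p/M}$. Therefore

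$$\mathrm{Var}(X+X')\le4s_\gamma^2-\mathrm{Var}(X-X')\le4s_\gamma^2-(1-\gamma)^2(1-r_{j-1,k-1}).$$

Since $u^2\sim2\log p$, there is $\beta=\beta(\gamma)\in(0,1/2)$ such that, for large $p$,

$$r_{j-1,k-1}<0.999\ \Longrightarrow\ \mathbb P(X+X'\ge2us_\gamma)\le p^{-1-2\beta}.\tag{9}$$

Apply this with $\sigma'=\sigma$ and $j\neq k$. It shows that the $L$ upper constraints in $A$ remove a probability $o(1/p)$. Thus $\nu(A)=(1+o(1))\bar\Phi(u)\ge1.04/p$. It follows that

$$\psi_{jk}\le\log(p/1.04)\ \text{ always},\qquad \psi_{jk}\le(1-2\beta)\log p\ \text{ if }r_{j-1,k-1}<0.999 .\tag{10}$$

**Step 2: items 1 and 2.** Both $\tau$ and $\mathbb E[\Lambda(z)^3;|z|>\log p]$ decay faster than every power of $p$. This gives item 2. For the input of item 1,

$$\frac{V(t)-\theta}{\varrho}=\sum_{s<t}\gamma^{t-1-s}\Big(y_s+\frac z{\sqrt p}\Big)-us_\gamma-\frac{V^*\gamma^t}{\varrho}.$$

For $t\ge p-L$ the sum is $X_t+O(p^{-1/2}\log p)$. The last term is negative, and at $t=p$ it is $O(u/p)$ by (3). For $t<p-L$ the sum is $O(\log p)$, and the last term dominates it by (3). Item 1 follows with $3\kappa=\varrho p^{-1/4}/2$.

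**Step 3: light entries.** Call $(j,k)$ *light* if $x_{jk}\le p^{1-\beta}$, and *heavy* otherwise. The set $A_j$ depends on $2L$ coordinates, whose covariance matrix is at least $\frac12\mathrm{Id}$. We may therefore apply lemma 1 on the subspaces of $H$ that these coordinates generate, with $\Lambda=1+\log p$ and with $b_{jk}$ equal to twice the Frobenius norm of the corresponding $2L\times2L$ block of $D$. By (7),

$$\langle b^2\rangle=16L^2\delta^2/p^2\le64L^2\Delta^2/p .$$

Let $\bar\psi=\min(\ell+10\Lambda^2b^2,\,2\Lambda b)$. Lemma 1 gives $\log R^A\le\bar\psi$. Indeed $\log R^A\le2\Lambda b$ always. For $\Lambda b\le1$ use also $\log R^A\le R^A-1$, and for $\Lambda b>1$ note that $2\Lambda b\le\ell+10\Lambda^2b^2$. Moreover $\bar\psi\ge-e^4/40>-2$, so $\psi\le\bar\psi$, and $|\bar\psi|\le e^2\Lambda b$.

We have $(x\mathbf 1_{\rm light}-1)^2\le4p^{1-\beta}(\sqrt x-1)^2$. By (8) and Cauchy–Schwarz,

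$$\langle x\psi\mathbf 1_{\rm light}\rangle\le\langle\bar\psi\rangle+\langle(x\mathbf 1_{\rm light}-1)\bar\psi\rangle\le\Big(\frac{640\Lambda^2L^2}{p}+\frac{16e^2\Lambda L}{p^{\beta/2}}\Big)\Delta^2=o(\Delta^2).\tag{11}$$

**Step 4: heavy entries.** Put

$$E_{jk}=\big(x_{jk}\psi_{jk}\mathbf 1_{\rm heavy}-\varphi(x_{jk})\big)/p,\qquad d_{jk}=(\sqrt{x_{jk}}-1)^2/p .$$

Each row of $d$ has sum at most $2$, and $d_{jk}\le r_{jk}$ on heavy entries. Call $(j,k)$ *big* if $r_{jk}\ge0.999$, and *matched* if $(j-1,k-1)$ is big. A row contains at most one entry of each kind. From (7) and (10), for large $p$:

- a light entry has $E\le-d$;
- a heavy unmatched entry has $E\le-r(\beta\log p-1)\le-d-4r$;
- a heavy matched entry has $E\le r(1-\log r-\log1.04)\le1-r\log1.04$, hence also $E\le-d+2$.

Call a row *locked* if it contains a big matched entry. Such a row has at most $p^\beta$ heavy entries, and the $x_{jk}$ of its light entries add up to at most $10^{-3}p$. The inequality $\varphi(x)\ge1-a+x\log a$, with $a=10^{-3}$, shows that the light entries contribute at most $-0.992+o(1)$ to $\sum_kE_{jk}$. The big entry contributes at most $0.961$, and the other heavy entries contribute negatively. So in a locked row

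$$\sum_kE_{jk}\le-0.03\le-0.015\sum_kd_{jk}.$$

There are as many matched entries as big ones. Hence there are as many entries matched but not big as entries big but not matched. The latter lie in unlocked rows, and each has $4r\ge2$. They compensate the terms $+2$, so the total over the unlocked rows satisfies $\sum E\le-\sum d$.

Summing all rows, dividing by $p$ and adding (11), we obtain

$$\langle x\psi-x\log x\rangle\le-0.01\Delta^2\le-2\alpha\delta^2.\qquad∎$$

For fixed $C$, a positive fraction of the neurons has $|z_i|>z_0$. They must be accommodated as well.

**Lemma 2.** *For every real $z$ there is a translate $B(z)$ of $B$ in $H$, equal to $B$ when $|z|\le z_0$, such that $\varrho(y_t+z/\sqrt p)_t\in\mathcal K_{3\kappa}$ for all $y\in B(z)$. The translation is $O(|z|)$, and $1+\log(1/\nu(B(z)))\le\Lambda(z)$.*

*Proof.* Let $\mathbf e_t$ be the basis vectors. The set $\mathcal K_{3\kappa}$ is stable under addition of positive multiples of $\mathbf e_{p-1}$ and of $\gamma\mathbf e_{p-1}-\mathbf e_{p-2}$. These vectors have coordinate sums $1$ and $-(1-\gamma)$. For $|z|>z_0$ take the positive multiple of one of them whose sum is $\sqrt p\,z$. Let $v$ be its projection on $H$, and put $B(z)=B+v$.

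The inclusion follows from item 1 of proposition 1 at $z=0$. Also $|v|^2\le2pz^2/(1-\gamma)^2$, and Cauchy–Schwarz gives $\nu(B+v)\ge\nu(B)^2e^{-|v|^2}$. ∎

### 2.4 The reservoir.

Put $Q=(M+1)^{p^2+2p}$. A nonempty set $\Sigma$ of phase assignments is *spread* if

$$\frac1{|\Sigma|^2}\sum_{\sigma,\sigma'\in\Sigma}e^{\alpha M\delta(\sigma,\sigma')^2}\le128\,Q^2.\tag{12}$$

Diagonal pairs have $\delta^2=p-1$. So a spread set has at least $e^{\alpha M}/(128Q^2)$ elements.

**Proposition 2.** *In regimes (O) and (E) there is w.h.p. a spread set $\Sigma$, depending only on the weights inside the reservoir, with the following property. For every $\sigma\in\Sigma$ and $i\le M$, the input (6), read from time $\sigma_i$, lies in $\mathcal K_{2\kappa}$.*

By (5) and remark 1, the reservoir can then be started so that it follows $\sigma$ forever with margin at least $\kappa$, whatever the auxiliary neurons do.

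*Proof.* Let $\epsilon_i=\sqrt\tau$ if $|z_i|\le z_0$, and $\epsilon_i=\Lambda(z_i)^3$ otherwise. By item 2 and the law of large numbers, w.h.p.

$$200p^2\sum_{i\le M}\epsilon_i\le\alpha M,\qquad\max_i|z_i|\le\log N .$$

We condition on such $z_i$. Let $\Sigma_0$ be the set of assignments with $y_i(\sigma)\in B(z_i)_{\sigma_i}$ for all $i\le M$.

**Step 1: one row.** Fix an overlap $x$, and write $w=xe^{-\psi}$ and $R^i=R^{B(z_i)}$. We claim that

$$\log\langle wR^i\rangle\le200p^2\epsilon_i\delta^2.\tag{13}$$

By (4) and (8), $|R^A-1|\le p\delta$ and $|\langle R^A\rangle-1|\le p\delta^2$. Since $|x-1|\le p\delta$ and $e^{-\psi}\le e^2$, we get $|w-1|\le2e^2p\delta$. Also $\langle wR^A\rangle\le\langle x\rangle=1$. Hence

$$\langle wR^i\rangle\le1+|\langle R^i-R^A\rangle|+2e^2p\delta\max|R^i-R^A|.\tag{14}$$

Suppose first that $|z_i|\le z_0$. The normalised indicators $f_A,f_B$ satisfy $\|f_B-f_A\|_2^2\le2\tau p$ and $\|f_A\|_2+\|f_B\|_2\le(1+\sqrt2)\sqrt p$. Expanding the difference as in (4), and using (8),

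$$|R^i-R^A|\le4p\sqrt\tau\,\delta,\qquad|\langle R^i-R^A\rangle|\le4p\sqrt\tau\,\delta^2 .$$

Suppose next that $|z_i|>z_0$, and put $\Lambda=\Lambda(z_i)$. If $\Lambda\delta\le1$, lemma 1 and (8) give

$$|R^i-R^A|\le(e^2\Lambda+p)\delta,\qquad|\langle R^i-R^A\rangle|\le(e^2\Lambda^2+p)\delta^2 .$$

In both cases (13) follows from (14). Finally, if $\Lambda\delta>1$, the bound $R^i\le e^{\Lambda-1}$ gives $\log\langle wR^i\rangle\le1+\Lambda\le2\Lambda^3\delta^2$.

**Step 2: second moment.** For a pair with overlap $x$, item 3 gives

$$\prod_iw_{\sigma_i\sigma_i'}=e^{M\langle x\log w\rangle}\ge e^{2\alpha M\delta^2}.$$

Insert this product, and extend the sum to all pairs of maps into $\mathbb Z_p$, keeping the matrices $w$ and $R^i$ fixed. We obtain

$$\sum_{(\sigma,\sigma')\text{ of overlap }x}\ \prod_iR^i_{\sigma_i\sigma'_i}\le e^{-2\alpha M\delta^2}p^{2M}\prod_i\langle wR^i\rangle\le p^{2M}e^{-\alpha M\delta^2}.$$

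There are at most $(M+1)^{p^2}$ overlaps and at least $p^M(M+1)^{-p}$ assignments. Each assignment lies in $\Sigma_0$ with probability $\prod_i\nu(B(z_i))$. Therefore

$$\mathbb E\sum_{\sigma,\sigma'\in\Sigma_0}e^{\alpha M\delta^2}\le Q\,(\mathbb E|\Sigma_0|)^2 .$$

By the Paley–Zygmund inequality, $|\Sigma_0|\ge\frac12\mathbb E|\Sigma_0|$ with probability at least $1/(4Q)$. By Markov's inequality, the double sum exceeds $8Q^2(\mathbb E|\Sigma_0|)^2$ with probability at most $1/(8Q)$. So there is an event $\mathcal E$, of probability at least $1/(8Q)$, on which $\Sigma_0$ is nonempty and the average in (12), taken over $\Sigma_0$, is at most $32Q^2$.

**Step 3: high probability.** Let $\tilde G$ be the reservoir block of $G$ with its rows centred. It is a standard Gaussian vector, and $\mathcal E$ is a set of values of $\tilde G$. Since $Q$ is polynomial in $N$, concentration shows that w.h.p. there is $G^\circ\in\mathcal E$ with $\|\tilde G-G^\circ\|_F\le\log N$.

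Let $\Sigma^\circ=\Sigma_0(G^\circ)$, and let $\Gamma$ be the average of $U_\sigma U_\sigma^T$ over $\Sigma^\circ$. Then $\mathrm{tr}\,\Gamma^2$ is the average of $\delta^2$ over pairs. By Jensen's inequality this is $O(\log N/N)$. Consequently

$$\frac1{|\Sigma^\circ|}\sum_{\sigma\in\Sigma^\circ}\|(\tilde G-G^\circ)U_\sigma\|_F^2\le\|\Gamma\|\log^2N=o(1).$$

For at least half of the $\sigma\in\Sigma^\circ$, all the vectors $y_i(\sigma)$ thus move by $o(1)$ when $G^\circ$ is replaced by $\tilde G$. This half is spread. Replacing $\varrho$ by $\varrho_N$ also changes the inputs by $o(1)$, since they are $O(\log N)$. So the inputs remain in $\mathcal K_{2\kappa}$. Among the finitely many sets with the required properties, let $\Sigma$ be the first in a fixed order. ∎

### 2.5 Prescribing the auxiliary currents.

We now use the choice of $\sigma\in\Sigma$ to control the auxiliary neurons. Condition on all the $z_i$ and on all weights except those from the reservoir to the auxiliary neurons. Then $\Sigma$ is fixed, while $Y(\sigma)=(y_i(\sigma))_{i>M}$ is still standard Gaussian on $H^n$. The target set below may depend on the conditioning.

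**Proposition 3.** *Let $T\subset H^n$ have Gaussian measure $P$. Assume either that $P\ge\exp(-N^{0.48})$, or that $T=T_1\times T_2$, where:*

- *$T_1$ concerns one neuron, lies in a ball of fixed radius, and has measure at least $e^{-\alpha M/8}$;*
- *$T_2$ has measure at least $\exp(-N^{0.48})$.*

*Then w.h.p. at least $P|\Sigma|/2$ elements of $\Sigma$ satisfy $Y(\sigma)\in T$.*

*Proof.* Let $R=\mathbb P(Y(\sigma)\in T,\ Y(\sigma')\in T)/P^2$. By Chebyshev's inequality it suffices to show that the average of $R$ over $\Sigma^2$ is at most $1+o(1)$.

By (12), the pairs with $\delta>1/2$ form a fraction at most $128Q^2e^{-\alpha M/4}$. Since $R\le1/P$, they contribute $o(1)$.

For $\delta\le1/2$ we have $R\le\exp(3N^{0.48}\delta)$. In the first case, and for the factor $T_2$, this comes from lemma 1. For $T_1$, the ratio of the joint Gaussian density to the product density is $e^{O(\delta)}$ on a fixed ball, since its logarithm is smooth in $D$ and vanishes at $D=0$.

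The pairs with $\delta\le N^{-0.49}$ therefore contribute at most $1+o(1)$. For the remaining pairs, $3N^{0.48}\delta\le\alpha M\delta^2-N^{0.01}$, so they contribute $o(1)$ by (12). ∎

We shall use two kinds of prescription.

**Idle neurons.** Require $y_i\in B(z_i)$. By remark 1 and (5), the neuron can then be made to fire exactly at the multiples of $p$, with margin at least $\kappa$, whatever the other auxiliary neurons do. By lemma 2, w.h.p. all these requirements together have measure at least $\exp(-O(n\log^2N))$.

**Tuned neurons.** Let $J_i(t)$ be the sum of $I$ and the input (6). The total $\sum_{t\in\mathbb Z_p}J_i(t)=pI+\varrho_N\sqrt p\,z_i$ does not depend on $\sigma$. Call an auxiliary neuron *eligible* if this total lies in $[3p\theta,4p\theta]$. W.h.p. a fixed positive fraction of the auxiliary neurons is eligible.

For an eligible neuron, require $p-1$ of the values $J_i(t)$ to be within $\omega=o(1)$ of given numbers in $[0,2\theta]$. The remaining value is then at least $2\theta$. The corresponding set of $y_i$ lies in a fixed ball and has measure at least a constant times $\omega^{p-1}$.

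## 3 Asymptotic dynamics.

### 3.1 Neural death.

**Theorem 1.** *Assume regime (E).*

1. *For every mean-field solution, $\mathbb E\,\eta(t)\to0$ exponentially fast.*
2. *For every deterministic sequence of initial conditions $V(0)\in\mathbb R^N$, w.h.p. no neuron fires after a time $O(\log N)$.*

Since the sequence is arbitrary, item 2 also holds for random initial conditions independent of $W$.

Put $Y_{s,t}=\sum_{m=s}^{t-1}\gamma^{t-1-m}h(m)$ and $Y_t=Y_{0,t}$. Equation (1) implies that a spike at time $t\ge1$ requires

$$\begin{cases}Y_{s,t}\ge\varepsilon+V^*\gamma^{t-s}&\text{if the previous spike occurred at }s,\\ Y_t\ge\varepsilon(1-\gamma^t)&\text{if there is no previous spike.}\end{cases}\tag{15}$$

The proof rests on the following lemma.

**Lemma 3.** *In regime (E), let a binary process $\eta$ and a centred Gaussian process $h$ satisfy (2) and (15) up to some horizon. Put $a_t=\mathbb E\,\eta(t)$ and $q_t=\sum_{s<t}\gamma^{t-1-s}\sqrt{a_s}$. Then $q_t\le K\lambda^t$ up to that horizon, where $K$ and $\lambda<1$ depend only on the parameters.*

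*Proof of theorem 1.* Item 1 is immediate from the lemma. For item 2, fix a horizon $T$. Choose orthonormal vectors $f_0,\dots,f_T\in\mathbb R^N$ successively, so that $\eta(t)\in\mathrm{span}(f_0,\dots,f_t)$. The vector $f_t$ can be taken to be a function of $Gf_0,\dots,Gf_{t-1}$. Hence the $Gf_t$ are independent standard Gaussian vectors.

Write $\eta(t)/\sqrt N=\sum_s\Pi_{ts}f_s$. Then $h(t)=C\sum_s\Pi_{ts}Gf_s$, and $\Pi\Pi^T$ is the matrix of the $\eta(t)\cdot\eta(s)/N$. The matrix $\Pi$ is bounded, and the empirical law of the rows of $(Gf_0,\dots,Gf_T)$ converges in probability to the standard Gaussian law. Along realisations where this convergence holds, every limit point of the empirical law of $(\eta_i,h_i)$ has Gaussian $h$ and satisfies (2). It also satisfies (15), which is a closed condition. So w.h.p. the empirical version of $q_T$ is at most $2K\lambda^T$.

Let $\Xi_i=(V_i-V^*)^+$. A neuron fires exactly when $\Xi_i\ge\varepsilon$, and

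$$\Xi_i(1)\le\gamma\varepsilon+|h_i(0)|,\qquad \Xi_i(t+1)\le\gamma\,\Xi_i(t)+|h_i(t)|.$$

W.h.p. $\|W\|\le3C$, and then $|\Xi(T)|_2\le\sqrt N(\gamma^T\varepsilon+6CK\lambda^T)$.

By the matrix norm bound and a union bound, there is $\mu>0$ such that w.h.p. every submatrix of $W$ with at most $N_0=\lfloor\mu N\rfloor$ rows and columns has norm at most $\varepsilon(1-\gamma)/2$. Let $\|\cdot\|_*$ be the largest Euclidean norm of a restriction to $N_0$ coordinates. If $\|\Xi(t)\|_*<\varepsilon\sqrt{N_0}$, then fewer than $N_0$ neurons fire and $\varepsilon|\eta(t)|_2\le\|\Xi(t)\|_*$. It follows that

$$\|\Xi(t+1)\|_*\le\tfrac{1+\gamma}2\,\|\Xi(t)\|_* .$$

For large fixed $T$ the condition holds at time $T$, and then at all later times. After $O(\log N)$ steps, $\|\Xi\|_*<\varepsilon$ forever. ∎

*Proof of lemma 3.* All error terms refer to $p\to\infty$. They are uniform in time and in the process.

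**Step 1: refractoriness.** Every $Y_{s,t}$ has standard deviation at most $\varepsilon\sqrt p/(1-\gamma)$. By (3) and (15), a spike at time $t$ is preceded by another one within $p-L$ steps with probability $O(p^{-10})$. Hence, for any set $\mathcal J$ contained in $p-L$ consecutive times,

$$\sum_{t\in\mathcal J}a_t\le\mathbb P(\text{some spike in }\mathcal J)+O(p^{-9}).\tag{16}$$

Next, $Y_t=Y_{s,t}+\gamma^{t-s}Y_s$. By Markov's inequality, $\sum_{s<t-(p-L)}\gamma^{t-s}|Y_s|\le\varepsilon/p$ except with probability $O(p^{-10})$. So for $t\ge p$, outside an event of probability $O(p^{-10})$,

$$\eta(t)=1\ \Longrightarrow\ Y_t\ge\varepsilon(1-1/p).\tag{17}$$

Let $n_t=\sum_{s<t}\gamma^{t-1-s}\eta(s)$ and $v_t=p(1-\gamma^2)\,\mathbb E\,n_t^2$. By (2), $\mathrm{Var}\,Y_t=\varepsilon^2v_t/u^2$. Refractoriness gives $\mathbb E[n_t\eta(t)]=O(p^{-10})$. Therefore

$$v_{t+1}=\gamma^2v_t+(1-\gamma^2)\,pa_t+O(p^{-9}),\qquad v_0=0.\tag{18}$$

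By (17), for $t\ge p$,

$$pa_t\le F(v_t)+O(p^{-9}),\qquad F(v)=p\,\bar\Phi\big(u(1-1/p)/\sqrt v\big).$$

Put $\zeta=1/(4u^2)$. Then $F(1\pm\zeta)=(1+o(1))\,p\bar\Phi(u)\,e^{\pm1/8}$, and $F(v)/v$ is increasing on $(0,1]$. Since $p\bar\Phi(u)<1.1$,

$$F(v)\le0.98\,v\ \text{ for }v\le1-\zeta,\qquad F(v)\le1.25\ \text{ for }v\le1+\zeta.\tag{19}$$

**Step 2: we have $v_t\le1-\zeta$ for some $t\in[p,2p]$.** Suppose not. By (16) and (18), the sum of $v_t$ over $p\le t<2p-L$ is at most $p+o(1)$. The nonnegative numbers $v_t-1+\zeta$ thus have average at most $(1+o(1))\zeta$ on this interval. By Markov's inequality, the interval contains a set $\mathcal J$ of $\lfloor0.49p\rfloor$ times at which $v_t\le1+\zeta$.

At these times (18) gives $pa_t\ge1-o(1)$, because $v_{t+1}>1-\zeta$. So $\sum_{\mathcal J}a_t\ge0.49-o(1)$.

On the other hand, the $Y_t$ have nonnegative covariances by (2). Slepian's inequality, with (16), (17) and (19), gives

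$$\sum_{\mathcal J}a_t\le1-(1-1.25/p)^{0.49p}+o(1)<0.46+o(1).$$

This is a contradiction.

**Step 3: decay.** From such a time on, (18) and (19) give $v_{t+1}\le(0.98+0.02\gamma^2)v_t+O(p^{-9})$, and $v_t$ stays below $1-\zeta$. So after a time depending only on the parameters, $a_t=O(p^{-10})$ and $q_t\le p^{-2}$.

By (15), a spike at $t\ge p$ requires $\sum_{s<t}\gamma^{t-1-s}|h(s)|\ge\varepsilon/2$. The $L^4$ norm of this sum is at most $3^{1/4}Cq_t$, so $a_t\le48p^2q_t^4$. Thus $q_{t+1}\le(\gamma+7pq_t)\,q_t$, and $q_t$ decays geometrically once it is below $p^{-2}$. ∎

### 3.2 The structure of $\Omega$.

**Theorem 2.** *Assume regime (O) or (E). There are $c,\kappa>0$ such that, w.h.p.:*

1. *The network has at least $e^{cN}$ stable orbits of period $p$, with margin at least $\kappa$, on which every neuron fires once per period.*
2. *It has a stable periodic orbit with margin at most $e^{-cN}$. In particular $d(\Omega,\mathcal S)\le e^{-cN}$.*

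*Proof.* For item 1, make all auxiliary neurons idle. By propositions 2 and 3, at least $e^{\alpha M-o(N)}$ assignments meet all requirements. Each gives an orbit with a $p$-periodic raster and margin at least $\kappa$. Every neuron is reset in each period, so the potentials are periodic from time $p$ on. The idle neurons fix the origin of time modulo $p$, so distinct assignments give distinct orbits.

For item 2, choose one eligible neuron $i$ and make the other auxiliary neurons idle. Let $\omega=e^{-\alpha M/(10p)}$ and $b=\sum_{j>M}W_{ij}$. Prescribe, with precision $\omega$,

$$J_i(0)=\theta-b+2\omega,\qquad J_i(t)=2\theta\quad(1\le t\le p-2).$$

The second case of proposition 3 provides such a $\sigma$. Start neuron $i$ above the threshold. It then fires at every step. All auxiliary neurons fire at the times $t\equiv0$, so at the times $t\equiv1$ its potential lies in $[\theta+\omega,\theta+3\omega]$. The resulting periodic orbit has positive margin at most $3\omega$. ∎

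**Remarks.**

- **Why mean-field theory fails.** In regime (E), a $p$-periodic Gaussian input of the relevant strength crosses the threshold about once per period on average. About a third of the neurons would see no crossing, and the activity could not be sustained. Giving a crossing to every neuron is exponentially unlikely for a given assignment. But there are about $p^N$ assignments, and for $p\bar\Phi(u)>1.05$ their number outweighs this cost.
- **Robustness.** The margin in item 1 does not depend on $N$. These rasters survive any noise of amplitude less than $(1-\gamma)\kappa$, applied to all neurons at all times.

## 4 Coding Boolean networks with spiking sequences.

**Definition 2.** A *majority network* on $k$ nodes is a map $\Psi:\{\pm1\}^k\to\{\pm1\}^k$ of the form $\Psi(\xi)_o=\mathrm{sign}(a_o\cdot\xi)$, where each $a_o$ is a sum of three signed basis vectors, repetitions allowed.

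This includes copies, negations and constants (nodes which copy themselves). It therefore includes AND and OR gates with two inputs. Smaller networks can be padded with constants.

**Theorem 3.** *Assume regime (O) or (E). For each $N$ fix a majority network $\Psi$ on $k=\lfloor N^{1/13}\rfloor$ nodes. W.h.p. there are $k$ neurons, labelled by the nodes $o$, with the following property. For every $\xi\in\{\pm1\}^k$ there is an orbit of (1), with positive margin, such that*

$$2\eta_o(pt)-1=\Psi^t(\xi)_o\qquad\text{for all nodes }o\text{ and all }t\ge0 .$$

*On this orbit the raster during $[pt,pt+p)$ is a function of $\Psi^t(\xi)$. Every neuron fires in each such interval, and some neuron fires exactly at the multiples of $p$.*

*Proof.* **Step 1: selecting neurons.** Since $k^5=o(n)$, we can choose among the eligible neurons $k$ *gates* $o$ and $k$ pools $\mathcal P_o$ of $k^4$ neurons each, all disjoint. This choice is independent of the weights between auxiliary neurons.

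For $i$ in a pool, let $g_i=((-1)^pG_{io})_o\in\mathbb R^k$. Call $i\in\mathcal P_o$ a *relay* if $G_{oi}\,(g_i\cdot a_o)>0$. Define

$$S_o(\xi)=\sum_{i\text{ relay}}G_{oi}\,\mathrm{sign}(g_i\cdot\xi).$$

Viewed as a sum over the $k^5$ pool neurons, $S_o(\xi)$ has independent terms bounded by $|G_{oi}|$. The terms outside $\mathcal P_o$ have mean zero. Those in $\mathcal P_o$ have mean

$$\frac1{\sqrt{2\pi}}\,\mathbb E\big[\mathrm{sign}(g_i\cdot a_o)\,\mathrm{sign}(g_i\cdot\xi)\big]=\frac1{\sqrt{2\pi}}\,\frac2\pi\arcsin\frac{a_o\cdot\xi}{|a_o|\sqrt k}.$$

Now $a_o\cdot\xi$ is odd and $|a_o|\le3$. So $\Psi(\xi)_o\,\mathbb ES_o(\xi)\ge c_1k^{7/2}$ for an absolute constant $c_1>0$. By the sub-Gaussian Hoeffding inequality, $\Psi(\xi)_oS_o(\xi)<1$ has probability at most $e^{-c_2k^2}$, with $c_2>0$ absolute. Also $\mathbb P(|g_i\cdot\xi|<e^{-k})\le e^{-k}$. A union bound shows that w.h.p.

$$\Psi(\xi)_o\,S_o(\xi)\ge1,\qquad|g_i\cdot\xi|\ge e^{-k}\qquad\text{for all }o,i,\xi.\tag{20}$$

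**Step 2: the schedule.** All auxiliary neurons other than gates and relays are made idle. When the current state is $\xi$, we want the following behaviour during one period.

- A gate has $2\eta_o(t)-1=(-1)^t\xi_o$ for $0\le t\le p-2$, and fires at time $p-1$.
- A relay fires at the times $0,\dots,p-2$, and has $2\eta_i(p-1)-1=\mathrm{sign}(g_i\cdot\xi)$.

Under this schedule, the input sent by the auxiliary neurons to relay $i$ at time $p-2$, and to gate $o$ at time $p-1$, is respectively

$$b_i+\frac{C}{2\sqrt N}\,g_i\cdot\xi\qquad\text{and}\qquad b_o+\frac C{2\sqrt N}\,S_o(\xi).$$

The numbers $b_i,b_o$ depend on neither $\xi$ nor $\sigma$, and they are $o(1)$ by (5). Prescribe, with precision $\omega=e^{-2k}$:

| | $0\le t\le p-3$ | $t=p-2$ | $t=p-1$ |
|---|---|---|---|
| gate, $J_o(t)$ | $(1-\gamma/2)\theta$ | remaining value, $\ge2\theta$ | $\theta-b_o$ |
| relay, $J_i(t)$ | $2\theta$ | $\theta-b_i$ | remaining value, $\ge2\theta$ |

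The target has measure at least $\exp(-O(k^6+n\log^2N))\ge\exp(-N^{0.48})$. Proposition 3 provides a suitable $\sigma\in\Sigma$.

**Step 3: verification.** Start the reservoir and the idle neurons on their periodic trajectories. Start the relays at $2\theta$. Start gate $o$ at $2\theta$ if $\xi_o=1$, and at $(1-\gamma/2)\theta$ otherwise.

Let $t\le p-3$. A gate which fires at time $t$ has next potential $(1-\gamma/2)\theta+o(1)<\theta$. A gate which does not fire has potential at least $(1-\gamma/2)\theta-o(1)$. Its next potential is then at least $(1+\gamma)(1-\gamma/2)\theta-o(1)>\theta$. So the gates alternate as required. The potentials of gates and relays stay positive, so every current at least $2\theta-o(1)$ forces a spike at the next step.

A relay is reset at time $p-2$, and a gate at time $p-1$. Hence

$$V_i(p-1)=\theta+\frac C{2\sqrt N}\,g_i\cdot\xi+O(\omega),\qquad V_o(p)=\theta+\frac C{2\sqrt N}\,S_o(\xi)+O(\omega).$$

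By (20), and since $\omega=o(e^{-k}/\sqrt N)$, the errors do not affect the signs. The schedule is therefore followed, and at time $p$ the gates carry $\Psi(\xi)$. Induction over the periods completes the proof. The margin is at least $Ce^{-k}/(4\sqrt N)$. ∎

**Corollary 1.** *In regimes (O) and (E), w.h.p. the network has a stable periodic orbit of period at least $\exp(N^{1/27})$. It also has an orbit whose raster becomes periodic only after $\exp(N^{1/27})$ steps.*

*Proof.* For each prime $q\le\sqrt k$, take a ring of $q$ copying nodes in which a single $+1$ circulates. This uses $o(k)$ nodes. By the prime number theorem, the joint period is $T=\prod q=e^{(1+o(1))\sqrt k}$. The orbit given by theorem 3 has a raster of minimal period $pT$. Every neuron is reset in each block of $p$ steps, so the potentials are eventually periodic too.

Now mark one node in each ring, and start each $+1$ just after the marked node. Feed the marked nodes into an AND tree of uniform depth, padded with constants $+1$. Add a node which takes the OR of itself and the root. Start this node and the AND nodes at $-1$. The OR node switches to $+1$, for good, only after at least $T-1$ steps. The raster cannot be periodic before then. ∎

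## 5 Discussion

### 5.1 The edge of chaos.

In regime (E), theorem 1 shows that a simulation started independently of the weights will, with high probability, find the rest state. It will report a distance $\varepsilon$ to the threshold, in agreement with mean-field theory. Yet $d(\Omega,\mathcal S)$ is exponentially small, and $\Omega$ contains exponentially many stable orbits. So a random network has at least two transitions: the appearance of active attractors, and the appearance of activity reachable without knowing the weights. For every $\gamma\in(0,1)$ there are currents at which they differ.

The construction relies on the leak. A neuron remembers when it last fired, so it can respond in several ways to one periodic input. This memory is absent when $\gamma=0$.

### 5.2 Computing capacities.

Theorem 3 involves no learning and no time dependent stimulus. The firing phases of the reservoir act as a stored program, which supplies the biases of the computing neurons. Unlike the orbits of theorem 2(1), these simulations are only guaranteed a very small margin.

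### 5.3 What remains open.

We have not estimated $C_0$ or $p_0$, and regime (E) is a thin region close to the current $(1-\gamma)\theta$. The exponents $1/13$ and $1/27$ have not been optimised, and we do not know whether periods exponential in $N$ occur.

Our results do not decide the case $I=0$ simulated in [6]. There the reset and rest potentials coincide, so the refractory effect used above disappears. Finally, our long periods and transients come from initial conditions adapted to the weights. Whether typical initial conditions produce them in the active mean-field phase is a different question, which we leave open.
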